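# Keeping Many Uncoordinated Sensors Fresh through a Shared Queue via Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sensors that send status updates through one first-come-first-served queue with i.i.d. service times. Each sensor observes only the acknowledgements of its own packets, so the delay it must learn is produced by other learners. For bounded service times and weights of bounded ratio, we give an online rule whose weighted average Age of Information (AoI) is within $O(\sqrt N)$ of a lower bound of order $N$ that even a central scheduler obeys. The rule makes the sampling period proportional to the square of a Robbins–Monro estimate of the delay. It does not use $N$, the service distribution, the other weights or a common clock. Given an upper bound $m$ on the delay, it recovers from any state of the protocol within time $m^{10}$. A variant with decreasing gains needs no such bound. The order $\sqrt N$ is optimal: for weights of bounded ratio and any service distribution of finite positive variance, no decentralized policy does better, even with known statistics. In contrast, if every sensor runs the existing single-sensor learner, then for equal weights and bounded service times the AoI is asymptotically at least three times the optimum.

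## I. Introduction

A monitor acts on the newest sample it holds, and the AoI [1] measures how old that sample is. With known statistics, a single sensor should wait until the time since its last sample reaches a threshold [2]. For many sensors, central scheduling is studied in [3], [4], and Poisson sources sharing a queue are analyzed in [5].

For unknown statistics, Tang, Chen, Sun, Wang and Song [6] learn the threshold by a Robbins–Monro recursion. For bounded i.i.d. delays their optimality gap after $k$ samples is $O(\ln k/k)$, and [7] shows that this order is minimax. A related learner appears in [8]. Inoue, Mandjes and Ravner [9] tune the rate of one source, possibly against background traffic that does not react. In all these works only one sender adapts.

In a shared network, however, the delay is unknown largely because other sensors create it, and they adapt too. The transport protocol ACP+ [10] is designed for this setting and is supported by experiments. We know of no optimality guarantee for it, or for any other protocol in which many sensors adapt to their own acknowledgements alone. The decentralized random-access schemes of [11], [12] rely on feedback about a common channel.

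We therefore attach $N$ sensors to the network interface of [6]. Service times are i.i.d. with mean $\mu$ and variance $\sigma^2$, and the weights have bounded ratio. The contributions are as follows.

- For bounded service times, we give an anonymous, time-invariant algorithm with $O(\sqrt N)$ excess AoI over the fluid lower bound, after a polynomial settling time from any state of the protocol (Theorem 3). A time-varying version has no tuning parameter (Corollary 2).
- For $0<\sigma<\infty$, every decentralized policy has excess $\Omega(\sqrt N)$ (Theorem 1). For equal weights, the optimal coefficient of $\sigma\sqrt N$ lies asymptotically between $1/\sqrt\pi$ and $1$.
- For equal weights and bounded service times, $N$ copies of the learner in [6] have AoI at least $\frac32N\mu-O(\sqrt N)$, whereas the optimum is $\frac12N\mu+O(\sqrt N)$ (Theorem 2).

Several ideas are borrowed. The square-root allocation in the fluid bound is standard [3]. Queueing delay serves as a price in the duality model of TCP Vegas [13]. Our probes use the fact that Poisson arrivals see time averages [14]. The converse is in the spirit of lead-time lower bounds for lost-sales inventories [15].

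## II. Problem Formulation

### A. System Model

Sensors $1,\dots,N$ share one work-conserving first-come-first-served (FCFS) server, and ties are broken by sensor index. Sensor $i$ takes and submits its $k$-th sample at time $S_{i,k}$. The packet queues for time $G_{i,k}$ and is served for time $Y_{i,k}$. It is then delivered and acknowledged at once, so its delay is $D_{i,k}=G_{i,k}+Y_{i,k}$. Put $S_{i,0}=0$ and $L_{i,k}=S_{i,k}-S_{i,k-1}$. Let $Z(t)$ be the unfinished work at time $t$. Unless stated otherwise, the queue starts empty.

**Assumption 1.** The service times are positive and i.i.d., with mean $\mu$ and finite variance $\sigma^2$. Sensor $i$ has a weight $w_i\in[1,\kappa]$.

No policy foresees service times. Under FCFS, a packet's service time is therefore independent of its submission time, its queueing time and all packets ahead of it. We use this throughout.

### B. Age of Information

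The age $A_i(t)$ is $t$ minus the submission time of the newest delivered sample of sensor $i$, and equals $t$ if there is none. Define
$$w_\Sigma=\sum_i w_i,\qquad \Lambda=\sum_i\sqrt{w_i},\qquad \bar A(t)=\frac1{w_\Sigma}\sum_i w_iA_i(t).$$

### C. Optimization Problem Formulation

**Definition 1.** A policy is *decentralized* if each $S_{i,k+1}$ is a function of $D_{i,1},\dots,D_{i,k}$ and of a random seed independent of the service times. Only finitely many packets may be submitted in bounded time.

This covers every rule that reacts only to a sensor's own acknowledgements. The functions may depend on $N$, the weights and the service distribution. The seed may be shared, and a sensor may have many packets outstanding.

**Problem 1.** Over decentralized policies, minimize
$$J=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\bar A(t)\,dt .$$

Denote the infimum by $J^*$. A charge $C$ per sample, as in [6], would add at most $C/(\mu w_\Sigma)=O(1/N)$ for a stable queue, so we omit it.

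## III. Problem Resolution

### A. A Frame-Based Reformulation

Define the ideal periods and the fluid bound by
$$P=\mu\Lambda,\qquad T_i=\frac{P}{\sqrt{w_i}},\qquad J_0=\frac{\mu\Lambda^2}{2w_\Sigma}.$$
For equal weights, $T_i=N\mu$ and $J_0=N\mu/2$. Let $\mathcal K$ be the set of packets that start service by time $H$, and let $I(H)$ be the idle time in $[0,H]$.

**Lemma 1.** Under Assumption 1, every policy, centralized or not, satisfies
$$w_\Sigma\,\mathbb E\!\int_0^H\!(\bar A-J_0)\,dt\ \ge\ \frac{P^2}{2\mu}\,\mathbb E I(H)+\mathbb E\sum_{\mathcal K}\Big[\frac{P^2}2\Big(1-\frac{L_{i,k}}{T_i}\Big)^2+w_iL_{i,k}G_{i,k}\Big]-o(H).\tag{1}$$

The proof is in Appendix A. Thus $J\ge J_0$, and idling, irregular sampling and queueing each add to the excess. For equal weights, a central scheduler can poll the sensors cyclically whenever the server becomes free. This gives $J=N\mu/2+\mu+\sigma^2/(2\mu)$, an excess that does not grow with $N$.

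### B. Offline Limits with Known Statistics

A packet's delay reveals nothing about packets submitted after it. To obtain newer information a sensor must submit again, and (1) charges it for doing so early.

**Theorem 1.** Fix $\kappa$ and a service distribution satisfying Assumption 1 with $\sigma>0$. As $N\to\infty$, uniformly in the weights,
$$J^*\ \ge\ J_0+(1-o(1))\,\kappa^{-3/4}\,\sigma\sqrt{N/\pi}.$$

The proof is in Appendix B.

**Corollary 1.** Under the same conditions, with equal weights,
$$(1-o(1))\,\sigma\sqrt{N/\pi}\ \le\ J^*-N\mu/2\ \le\ \sigma\sqrt N+\mu .$$

*Proof.* For the upper bound, put $a=\mu+\sigma/\sqrt N$ and let sensor $i$ submit at the times $(kN+i)a$. Kingman's inequality [16] bounds the mean queueing time, for arrivals spaced $a>\mu$ apart, by $\sigma^2/(2(a-\mu))$. Hence $J\le Na/2+\sigma\sqrt N/2+\mu$. ∎

### C. Single-Sensor Learners on a Shared Queue

After a delay $D_k$, the learner of [6] uses the sampling interval $\ell_k=\max\{D_k,\gamma_k\}$ and updates
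$$\gamma_{k+1}=\big[\gamma_k+a_k(\tfrac12\ell_k^2+C-\gamma_k\ell_k)\big]_{\gamma_{\rm lb}}^{\gamma_{\rm ub}},\tag{2}$$
where the brackets denote projection. Its deterministic steps satisfy $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

**Theorem 2.** Let Assumption 1 hold with equal weights and $Y\le B$. Let every sensor run (2) with $\gamma_{\rm lb}\le2N\mu/3$. If $N\ge N_0(\mu,B,C)$, then almost surely
$$\liminf_{H\to\infty}\frac1H\int_0^H\bar A(t)\,dt\ \ge\ \frac32N\mu-8B\sqrt N .$$

The proof is in Appendix C. In [6], $\gamma_{\rm lb}$ is half of a lower bound on the mean delay. The mean delay here is at most $N\mu+B$, so the condition on $\gamma_{\rm lb}$ holds for large $N$.

### D. Proposed Online Algorithm

The design rests on the following intuition. At load $1-\varepsilon$, idling costs about $N\varepsilon$ and queueing costs about $1/\varepsilon$. The best delay is thus of order $\sqrt N$, while the best period is of order $N$. So the period should be the square of the delay.

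All sensors use the same time unit and a parameter $m\ge2$. Set $r=m^{-5}$ and $\eta=m^{-4}$. Sensor $i$ keeps an estimate $q_i$, a timer of period $\theta_i$, and a flag.

- **Regular packets.** Each tick of the timer raises the flag. Whenever the flag is up and the sensor has no unacknowledged regular packet, it submits a fresh sample and lowers the flag.
- **Epochs.** At each point of a private Poisson process of rate $r$, the sensor sets
$$\theta_i\leftarrow\max\{q_i,1\}^2/\sqrt{w_i}.\tag{3}$$
It restarts the timer, with the first tick after an independent uniform fraction of $\theta_i$. It also submits a fresh sample marked as a *probe*, unless an earlier probe is unacknowledged.
- **Learning.** When a probe is acknowledged after delay $D$, the sensor makes the Robbins–Monro step [17]
$$q_i\leftarrow q_i+\eta\,(\min\{D,m\}-q_i).\tag{4}$$

The probes make all sensors estimate nearly the same time average. The random restarts prevent their timers from clustering.

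### E. Theoretic Analysis

Call a state *admissible* if $q_i\in[0,m]$ and $\theta_i\le m^2$ for all $i$, and each sensor has at most one regular packet and one probe in the queue. Ages, flags and timer phases are arbitrary.

**Theorem 3.** Let Assumption 1 hold with $Y\le B$, and let $m\ge\max\{2,(2N+1)B\}$. There is a constant $K=K(\mu,B,\kappa)$, independent of $N$ and $m$, with the following property. From any admissible state at time $0$, for all $t\ge m^{10}$ and $H\ge m^9$,
$$\frac1H\,\mathbb E\int_t^{t+H}\bar A(u)\,du\ \le\ J_0+K\sqrt N .$$

The proof is in Appendix D. Sensors that start together could measure $N\mu$ in a joint zero-wait phase, but Theorem 3 needs no such phase. It applies afresh after sensors join or leave, provided $m$ still satisfies the hypothesis and the packets of departed sensors have been served.

**Corollary 2.** Let Assumption 1 hold with $Y\le B$. Let the sensors start at arbitrary finite times with $q_i=0$ and $\theta_i=1$. Each begins with $m=2$, and uses $m=2^j$ while its own elapsed time lies in $[2^{13j},2^{13(j+1)})$, $j\ge1$. This single protocol satisfies $J\le J_0+K\sqrt N$ for every $N$. If $\sigma>0$, its excess is within a constant factor of $J^*-J_0$ for all large $N$.

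*Proof.* For large $j$, all sensors use $m=2^j$ from time $m^{13}+O(1)$ to time $(2m)^{13}$, starting from an admissible state. Theorem 3 covers all but $O(m^{10})$ time units of this stage, or of any initial part of it. During the remaining time the ages are $O(m^2)$, by the argument for (9) below. These contributions sum to $o(H)$ over a horizon $H$. The last claim follows from Theorem 1. ∎

## IV. Comparison of Policies

We report no simulations. The table collects the bounds for equal weights, bounded service times with $\sigma>0$, and large $N$.

| Policy | Information used | Average AoI |
|---|---|---|
| Cyclic polling | State of the server | $N\mu/2+O(1)$ |
| Any decentralized policy | Own acknowledgements, any prior knowledge | $\ge N\mu/2+(1-o(1))\sigma\sqrt{N/\pi}$ |
| Staggered periodic | $N,\mu,\sigma$, ranks, common clock | $\le N\mu/2+\sigma\sqrt N+\mu$ |
| Proposed (Corollary 2) | Own acknowledgements | $\le N\mu/2+K\sqrt N$ |
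| Learner of [6] at every sensor | Own acknowledgements | $\ge 3N\mu/2-8B\sqrt N$ |

## V. Conclusions

For bounded service times of positive variance and weights of bounded ratio, the best decentralized excess AoI has order $\sqrt N$. Sensors attain this order without knowing the population or the service distribution. The settling time $m^{10}$ comes from crude estimates and is too large to guide practical tuning. A fast settling time, the exact second-order constant, and learning with unbounded service times remain open.

## Appendix A: Proof of Lemma 1

Fix a sensor, drop its index, and let $\bar k$ be the number of its packets in $\mathcal K$. The age $A(t)$ is the length of the set of $s\in(0,t]$ such that no sample taken at or after $s$ has been delivered by $t$.

A point $s\in(S_{k-1},S_k]$ with $k\le\bar k$ stays in this set at least until $S_k+G_k\le H$. A point $s\in(S_{\bar k},H]$ stays until $H$. Therefore
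$$\int_0^HA\,dt\ge\sum_{k\le\bar k}\big(\tfrac12L_k^2+L_kG_k\big)+\tfrac12(H-S_{\bar k})^2 .$$
Apply $\frac12y^2=T_iy-\frac12T_i^2+\frac12(y-T_i)^2$ to each square, multiply by $w_i$, and sum over sensors. Since $w_iT_i^2=P^2$ and $\sum_iw_iT_i=P^2/\mu$,
$$w_\Sigma\int_0^H\bar A\,dt\ge\frac{P^2}\mu H-\frac{P^2}2(|\mathcal K|+N)+\sum_{\mathcal K}[\cdots],$$
where the bracket is the one in (1).

Comparison with a renewal process gives $\mathbb E|\mathcal K|=O(H)$. Also $\sum_{\mathcal K}Y\le H-I(H)+\max_{\mathcal K}Y$, and $\mathbb E\max_{\mathcal K}Y\le(\mathbb E\sum_{\mathcal K}Y^2)^{1/2}=O(\sqrt H)$. Wald's identity yields
$$\mu\,\mathbb E|\mathcal K|\le H-\mathbb EI(H)+o(H).\tag{5}$$
Substituting (5) proves (1). ∎

## Appendix B: Proof of Theorem 1

Put $\tau=\frac12\min_iT_i$, so that $\mu N/(2\sqrt\kappa)\le\tau\le P/2=O(N)$. Let $x=N^{2/3}$, $\delta=\sqrt{x/(2\tau)}$ and $G'=\min\{G,x\}$. Take $N$ large enough that $\delta<1$. Terms $o(H)$ refer to fixed $N$, and terms $o(1)$ to $N\to\infty$.

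**Step 1: simplifying the cost.** Since $G'^2\le xG'$ and $x/\delta\le\delta T_i$,
$$LG\ge T_iG'-\frac\delta2(L-T_i)^2-\frac{G'^2}{2\delta}\ge(1-\delta)T_iG'-\frac\delta2(L-T_i)^2 .$$
Moreover $(1-L/T_i)^2\ge(1-L/\tau)^+$, $P^2/2\ge P\tau$, and $w_iT_i\ge P$. Hence (1) gives
$$w_\Sigma\,\mathbb E\int_0^H(\bar A-J_0)\,dt\ge(1-\delta)\Lambda\,\Xi-o(H),\tag{6}$$
where
$$\Xi=\mathbb E\Big[\tau I(H)+\mu\sum_{\mathcal K}\big((\tau-L)^++G'\big)\Big].$$

**Step 2: work balance in a window.** Let $\mathcal F_t$ be generated by the seed and the service times of packets submitted by time $t$. Under FCFS the delays of these packets are $\mathcal F_t$-measurable. By Definition 1, so is each sensor's next submission time.

Call a packet submitted in $(t,t+\tau]$ *first* if it is its sensor's first in this window, and a *repeat* otherwise. The number $\nu$ of first packets is $\mathcal F_t$-measurable. Given $\mathcal F_t$, their service times are i.i.d. with the original distribution. Define
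$$X_t=Z(t)+\sum_{\text{first}}Y-\tau .$$
Then $Z(t+\tau)-X_t$ equals the idle time $I_t$ in the window plus the work of the repeats.

Let $R_t$ be the work of those repeats that belong to $\mathcal K$. For $t\le H-\tau-x$,
$$\min\{|X_t|,x\}\le\min\{Z(t+\tau),x\}+I_t+R_t.\tag{7}$$
Indeed, this is trivial if $Z(t+\tau)\ge x$. Otherwise every repeat starts service by time $H$.

We integrate each term on the right over $t$. First, $\int I_t\,dt\le\tau I(H)$. Second, a packet is a repeat for a set of $t$ of length at most $(\tau-L)^+$, so $\int R_t\,dt\le\sum_{\mathcal K}Y(\tau-L)^+$.

Third, $\min\{Z(s),x\}$ is the work present at time $s$ that is performed by time $s+x$. Counting packet by packet, as in Brumelle's formula [18],
$$\int_0^{H-x}\min\{Z(s),x\}\,ds\le\sum_{\mathcal K}\int_0^Y\min\{G+v,x\}\,dv\le\sum_{\mathcal K}\big(YG'+\tfrac12Y^2\big).$$
Put $\Xi'=\Xi+\frac12\mathbb E[Y^2]\,\mathbb E|\mathcal K|$. Taking expectations shows that both
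$$\int_0^{H-\tau-x}\mathbb E\min\{|X_t|,x\}\,dt\quad\text{and}\quad\int_0^{H-x}\mathbb E\min\{Z(t),x\}\,dt$$
are at most $\Xi'$.

**Step 3: the noise cannot be cancelled.** We claim that on $\{Z(t)\le x\}$,
$$\mathbb E\big[\min\{|X_t|,x\}\mid\mathcal F_t\big]\ge b,\qquad b=(1-o(1))\,\sigma\sqrt{2\tau/(\pi\mu)},\tag{8}$$
where $b$ depends on neither $t$ nor the policy.

If $\nu\mu<\tau-3x$, the conditional mean of $X_t$ is below $-2x$ and its variance is $O(N)=o(x^2)$. By Chebyshev's inequality, the left side of (8) is then $(1-o(1))x$.

Otherwise $\nu\ge(1-o(1))\tau/\mu$. Distribution functions converge uniformly in the central limit theorem, and a centered interval has the largest Gaussian mass among intervals of its length. For a standard normal $\mathcal N$, it follows that uniformly in $y$,
$$\Pr(|X_t|>y\mid\mathcal F_t)\ge\Pr\big(\sigma\sqrt\nu\,|\mathcal N|>y\big)-o(1).$$
Integrate over $0\le y\le a\sigma\sqrt{\tau/\mu}$, a range contained in $[0,x]$ for fixed $a$ and large $N$. Letting $a\to\infty$ after $N\to\infty$ proves (8).

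Since $\Pr(Z(t)>x)\le\mathbb E\min\{Z(t),x\}/x$, Steps 2 and 3 give
$$b\,(H-\tau-x)\le(1+b/x)\,\Xi'.$$
Here $b/x\to0$. By (5), $\limsup_H(\Xi'-\Xi)/H\le\mathbb E[Y^2]/(2\mu)=o(b)$. Thus $\liminf_H\Xi/H\ge(1-o(1))b$.

Insert this in (6), and use $\Lambda/w_\Sigma\ge\kappa^{-1/2}$ and $2\tau/\mu\ge N/\sqrt\kappa$. ∎

## Appendix C: Proof of Theorem 2

Put $T=N\mu$ and $v=B\sqrt N$. Condition on the history at a submission, excluding the service times of packets that have not started service. At most $N-1$ packets are ahead, and at most one has started. The delay is therefore stochastically at most $B+Y_1+\dots+Y_{N-1}$. Consequently the conditional second moment of $(D_k-T)^+$ is at most $(B-\mu)^2+(N-1)\sigma^2\le v^2$.

The term multiplying $a_k$ in (2) equals $\frac12((D_k-\gamma_k)^+)^2-\frac12\gamma_k^2+C$. When $\gamma_k\ge2T/3$ and $N$ is large, its conditional mean is at most
$$\tfrac12(T/3+v)^2-\tfrac29T^2+C\le-T^2/10 .$$
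The term is bounded, so the martingale formed from its centered values with weights $a_k$ converges almost surely.

Along a run of iterates above $2T/3$, the lower projection is inactive. Every such run ends, because $\sum a_k=\infty$. Its height above $2T/3$ is at most one step plus an increment of the martingale, and both tend to zero. Hence eventually $\gamma_k\le3T/4$ for every sensor.

From then on,
$$(\ell_k-T)^+=(D_k-T)^+,\qquad (T-D_k)^+\le4(T-\ell_k)^+ .$$
The second inequality holds because $\ell_k\ne D_k$ implies $T-\ell_k\ge T/4$.

Sum over the $n$ packets of all sensors delivered by time $H$. The intervals are bounded, so $\sum\ell_k=NH+O(1)$. The strong law gives $nT\le NH+o(H)$, and hence $\sum(T-\ell_k)\le o(H)$. The martingale strong law gives $\sum(\ell_k-T)^+\le nv+o(H)$. Combining the two, $\sum(T-\ell_k)^+\le nv+o(H)$.

Up to a bounded boundary term, the total age is the sum of the areas
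$$\tfrac12\ell_k^2+\ell_kD_{k+1}\ge\tfrac32T\ell_k-\tfrac32T(\ell_k-T)^+-2T(T-\ell_k)^+-T(T-D_{k+1})^+ .$$
This sum is at least $\frac32TNH-\frac{15}2Tnv-o(H)$. Divide by $NH$. ∎

## Appendix D: Proof of Theorem 3

Constants in $O(\cdot)$ now depend only on $\mu,B,\kappa$. Note that $N=O(m)$. The queue holds at most $2N$ packets, so new packets have delay at most $\Delta=2NB<m$, and $Z+\mu\le m$. The initial packets leave by time $m$.

For $t\ge m^2+2m$, the interval $[t-m-m^2,t-m]$ contains a tick or an epoch of each sensor. At that moment the sensor either submits a packet or has one outstanding that is less than $m$ old. This packet is delivered by time $t$, so
$$A_i(t)\le m^2+2m\le2m^2.\tag{9}$$
This proves the theorem for bounded $m$. We may therefore assume $m\ge m_0(\mu,B,\kappa)$.

Let $\mathcal F_t$ be the history up to $t$, including the service times of packets already submitted. Let $\hat q_i(t)$ be the value that $q_i$ will have once its outstanding probe, if any, is acknowledged. It is $\mathcal F_t$-measurable.

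With $g=r\eta=m^{-9}$, define the common reference process
$$Q'(t)=g\,(Z(t)+\mu-Q(t)),\qquad Q(0)=0.\tag{10}$$
Then $0\le Q\le m$. Put $e_i=\hat q_i-Q$ and $e_*=\max_i|e_i|$. The next two lemmas are proved in Appendices E and F.

**Lemma 2.** For $t\ge m^{10}/4$, we have $\mathbb Ee_i(t)^2=O(m^{-2})$, and hence $\mathbb Ee_*(t)^2=O(m^{-1})$.

**Lemma 3.** There is a constant $c=c(\mu,B)\ge1$ such that $q_\circ=\sqrt{\mu\Lambda}+c$ has the following property. For every $s\ge0$, on the event $\{\min_i\hat q_i(s)\ge q_\circ+1\}$,
$$\mathbb E[Z(s+m^6)\mid\mathcal F_s]+\mu\le q_\circ .$$

**Step 1: the estimates do not overshoot.** Put $q_*=q_\circ+2$, which is at most $m$ for large $m$, and let $\psi=(Q-q_*)^+$. By (10),
$$(\psi^2)'=-2g\psi^2+2g\,\psi\,(Z+\mu-q_*).$$
Let $s=t-m^6\ge m^{10}/4$. Then $|\psi(t)-\psi(s)|\le gm^7=m^{-2}$ and $|Z+\mu-q_*|\le m$.

If $\psi(s)>0$ and $e_*(s)\le\max\{1,\psi(s)\}$, then every $\hat q_i(s)\ge q_\circ+1$. Lemma 3 then gives $\mathbb E[Z(t)+\mu-q_*\mid\mathcal F_s]\le0$. In every other case $\psi(s)\le e_*(s)^2$. By Lemma 2,
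$$\mathbb E\big[\psi(t)(Z(t)+\mu-q_*)\big]\le m^{-1}+m\,\mathbb Ee_*(s)^2=O(1).$$
Thus $(\mathbb E\psi^2)'\le-2g\,\mathbb E\psi^2+O(g)$. Since $\psi\le m$, we obtain
$$\mathbb E\psi(t)^2=O(1),\qquad t\ge m^{10}.\tag{11}$$

**Step 2: the queue is short.** Integrate (10) and use $gH\ge1$ and (11):
$$\frac1H\int_t^{t+H}\mathbb EZ(u)\,du\le\frac1H\int_t^{t+H}\mathbb EQ(u)\,du+\frac{\mathbb EQ(t+H)}{gH}=O(\sqrt N).\tag{12}$$
Let $\chi_i(u)$ indicate that sensor $i$ has a regular packet outstanding at time $u$. At most one packet is in service, and a packet's service time is independent of whether it is still queueing at $u$. So for $u\ge m$,
$$\sum_i\mathbb E\chi_i(u)\le1+\mathbb EZ(u)/\mu.\tag{13}$$

**Step 3: the ages.** Fix $u\ge m^{10}$. Let $\mathcal E_i$ be the event that sensor $i$ has had an epoch in $(0,u]$ but none in $(u-2m^2,u]$. Its complement has probability $O(m^{-3})$, so by (9) it contributes $O(1)$ to $\mathbb EA_i(u)$.

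On $\mathcal E_i$, let $V_i\theta_i$ be the time since the last tick. Given the epoch times, the random restart makes $V_i$ uniform on $(0,1)$ and independent of $\theta_i$. We claim that
$$A_i(u)\le V_i\theta_i+(\theta_i+2\Delta)\chi_i(u).\tag{14}$$

If $\chi_i(u)=0$, the flag is down. A sample taken at or after the last tick has then been delivered, and (14) holds.

Otherwise, the outstanding packet was submitted at some time $u'\ge u-\Delta$. If $u'$ was the acknowledgement time of the preceding regular packet, then $A_i(u')\le\Delta$. If not, $u'$ was a tick that found the flag down and no regular packet outstanding, so $A_i(u')\le\theta_i$. In both cases (14) follows.

The period was set from a value of $q_i$ that is at most one update away from $\hat q_i(u)$. Hence
$$\sqrt{w_i}\,\theta_i\le(q_*+\delta_i)^2,\qquad\delta_i=\psi(u)+|e_i(u)|+1 .$$
By (11) and Lemma 2, $\mathbb E\delta_i^2=O(1)$. Since $q_*=\sqrt{\mu\Lambda}+O(1)$,
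$$\mathbb E[V_i\theta_i;\mathcal E_i]\le\frac{\mu\Lambda+O(\sqrt N)}{2\sqrt{w_i}},\qquad\theta_i+2\Delta\le O(N)+2\delta_i^2 .$$
Multiply (14) by $w_i/w_\Sigma\le\kappa/N$, sum over $i$, and apply (13) and $\Lambda\le w_\Sigma$. This gives
$$\mathbb E\bar A(u)\le J_0+O(\sqrt N)+O(\mathbb EZ(u)).$$
Averaging over $u$ and using (12) completes the proof. ∎

## Appendix E: Proof of Lemma 2

Let $\beta_i(t)$ indicate that sensor $i$ has a probe outstanding. At rate $r(1-\beta_i)$, the process $\hat q_i$ jumps by $\eta(Z(t-)+Y-\hat q_i(t-))$, where $Y$ is a fresh service time. Each jump has size at most $\eta m$.

By (10), the drift of $e_i$ is
$$-ge_i-g\beta_i(Z+\mu-\hat q_i).$$
The workload thus cancels, except while a probe is outstanding. For $t\ge m$, an outstanding probe requires an epoch in the preceding $m$ time units, so $\mathbb E\beta_i(t)\le rm$. Using $|e_i|\le m$,
$$(\mathbb Ee_i^2)'\le-2g\,\mathbb Ee_i^2+2gm^2\cdot rm+r\eta^2m^2=-2g\,\mathbb Ee_i^2+3gm^{-2}.$$
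Therefore $\mathbb Ee_i(t)^2\le m^2e^{-2g(t-m)}+\frac32m^{-2}$, which proves the lemma. ∎

## Appendix F: Proof of Lemma 3

We first bound the backlog created by independent periodic streams.

**Lemma 4.** Let $V_1,\dots,V_N$ be i.i.d. uniform on $(0,1)$, independent of i.i.d. service times $Y_{i,k}\le B$. Let the constants $\theta_i^\circ>0$ satisfy $\sum_i\mu/\theta_i^\circ=1-\varepsilon$ with $0<\varepsilon<1$. Define
$$\Phi(u)=\sum_i\sum_{k\ge0}Y_{i,k}\,\mathbf 1\{(V_i+k)\theta_i^\circ\le u\}.$$
Then, for a constant $K_0=K_0(\mu,B)$,
$$\mathbb E\sup_{u\ge0}\big[\Phi(u)-(1-\varepsilon/2)u\big]\le K_0/\varepsilon .$$

*Proof.* Put $\xi_j=\Phi(j\mu)-(1-\varepsilon)j\mu$. Let $\nu$ count the points $(V_i+k)\theta_i^\circ$ in an interval of length $l\mu$, with $l\ge1$. It is a constant plus a sum of independent Bernoulli variables, and its mean and variance are at most $l$. So $\mathbb E(\nu-\mathbb E\nu)^4\le4l^2$ and $\mathbb E\nu^2\le2l^2$.

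Given $\nu$, the centered sum of the corresponding service times has fourth moment at most $3B^4\nu^2$. Hence $\|\xi_{j+l}-\xi_j\|_4\le3B\sqrt l$. The standard dyadic decomposition, with at most one block of each length $2^a$, gives
$$\Big\|\max_{j\le2^p}|\xi_j|\Big\|_4\le\sum_{a=0}^p2^{(p-a)/4}\cdot3B\,2^{a/2}\le19B\,2^{p/2}.$$

Let $M=\sup_{j\ge0}(\xi_j-j\varepsilon\mu/2)$. For $y\ge\varepsilon\mu$, put $j_0=y/(\varepsilon\mu)$. If $M>y$, then $\max_{j\le2^{a+1}j_0}\xi_j>2^{a-1}y$ for some integer $a\ge0$. Markov's inequality and a sum over $a$ give
$$\Pr(M>y)=O\big((\varepsilon y)^{-2}\big).$$
Integrating this from $y=B^2/(\varepsilon\mu)$ yields $\mathbb EM=O(1/\varepsilon)$. Since $\Phi$ is nondecreasing, the supremum in the lemma is at most $M+\mu$. ∎

Now take $c=\max\{1,2\mu,4K_0\}$ and $\theta_i^\circ=q_\circ^2/\sqrt{w_i}$. Then $\varepsilon=1-\mu\Lambda/q_\circ^2\ge c/q_\circ$, so $K_0/\varepsilon\le q_\circ/4$. Since $q_\circ=O(\sqrt m)$, we also have $\varepsilon m^2/2\ge2m$ for large $m$.

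Put $t=s+m^6$. Let $\mathcal E$ be the event that every sensor has at least one and fewer than $m^3$ epochs in $(s,t-m^2]$, and none in $(t-m^2,t]$. This event is independent of $\mathcal F_s$. The two Poisson means are $m-m^{-3}$ and $m^{-3}$, so $\Pr(\mathcal E^c)=O(m^{-2})$.

Condition on $\mathcal F_s$ and on all epoch times. Suppose that $\mathcal E$ holds and $\min_i\hat q_i(s)\ge q_\circ+1$. Each update moves $q_i$ by at most $\eta m=m^{-3}$. Hence the periods in force on $(t-m^2,t]$ satisfy $\theta_i\ge\theta_i^\circ$.

The ticks in this interval occur at times $t-(V_i+k)\theta_i$, where $V_i\theta_i$ is the time since the last tick. Order the sensors by their last epochs. The restart of sensor $i$ makes $V_i$ uniform given everything that precedes the restart, including $V_j$ for each earlier sensor $j$. The $V_i$ are therefore i.i.d. uniform, even though the periods may depend on them.

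Attach an independent service time $Y_{i,k}$ to each of these ticks. Give each regular packet the service time of its sensor's most recent tick, or a separate independent one if that tick precedes the interval. No variable is used twice, so the law of the system is unchanged. Because $\theta_i\ge\theta_i^\circ$, the ticks in the last $u$ time units of the interval carry total work at most $\Phi(u)$.

Suppose that $Z(t)>0$, and consider the busy period containing $t$. A departure followed at once by a submission does not end it.

- If it began at $t-u$ with $u<m^2$, no flag was up just before that time. Every packet in it comes from a distinct tick in $[t-u,t]$. Hence $Z(t)\le\Phi(u)-u$.
- Otherwise, the backlog at time $t-m^2$ and the flags then up account for at most $3NB\le2m$ work. Hence
$$Z(t)\le2m+\Phi(m^2)-m^2\le\Phi(m^2)-(1-\varepsilon/2)m^2 .$$

In both cases $Z(t)$ is at most the supremum in Lemma 4, which is nonnegative. On $\mathcal E^c$ we use $Z\le m$. Therefore, for large $m$,
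$$\mathbb E[Z(t)\mid\mathcal F_s]+\mu\le q_\circ/4+O(1/m)+q_\circ/2\le q_\circ .$$
∎
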